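\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\err}{\mathrm{err}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}

\title{A Simple Proof of the Space--Error Trade-Off\\ of the Extended RaBitQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{extended RaBitQ} is a quantization method for nearest neighbor search that stores a $D$-dimensional unit vector with $B$ bits per dimension. Its main theorem states that estimating an inner product with error $\epsilon$ and failure probability $\delta$ takes $B=\Theta\big(\log\frac{\ln(1/\delta)}{D\epsilon^2}\big)$. However, the existing proof has many stages, imports an earlier error bound, and drops a $\log\log(1/\delta)$ term in its last step. In this paper, we give a short, self-contained proof. It uses one elementary inequality, which bounds a probability on the sphere by a Gaussian-type integral, and one integral in a single variable. The proof covers all admissible $D$ and $\epsilon$ for each fixed $\delta$, and it gives absolute constants whenever $\ln(1/\delta)\le\epsilon D/18$. We also show that some condition on $\delta$ is necessary: with absolute constants, the statement is false in the range $\ln(1/\delta)\ge33\epsilon D$.
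\end{abstract}

\section{Introduction}

\emph{Approximate nearest neighbor search} over large collections of vectors is often limited by memory. A common remedy is \emph{quantization}, which replaces each vector by a short code from which inner products can be estimated. The basic theoretical question is how long the code must be for a prescribed error $\epsilon$ and failure probability $\delta$.

Gao, Gou, Xu, Yang, Long and Wong~\cite{ext} answer this question for their \emph{extended RaBitQ}, whose codebook is a normalized and randomly rotated grid. Let $R=\ln(1/\delta)/(D\epsilon^2)$. Their Theorem~3.2 states that for $R>1$, the method needs $\Theta(\log R)$ bits per dimension. This matches the optimal rate of Alon and Klartag~\cite{ak}.

The main difficulty is to show that the angle between a vector and its quantized vector is small with high probability. The existing proof works on the sphere, where the coordinates are dependent. It clips them, bounds the mean squared clipping error, and applies Markov's inequality. As a result, the clipping threshold has to be tuned to $D$, $\epsilon$ and $\delta$.

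We instead bound the probability of a large angle directly by an integral over $\mathbb{R}^D$. Because the grid is a product set, this integral is at most the $D$-th power of an elementary integral in one variable. Our contributions are the following.

\begin{enumerate}
\item We prove the theorem without using any lemma of~\cite{ext,rabitq} or any concentration theorem. The upper bound needs only rotation invariance, the Pythagorean theorem and $\int e^{-\pi t^2}\mathrm{d}t=1$. We also prove the matching lower bound for the method directly.
\item The same argument gives more than the existing one. It removes the $\log\log(1/\delta)$ term when $\ln(1/\delta)\le\epsilon D/18$, and there it identifies the leading term $\frac12\log_2R$.
\item We show that the theorem cannot hold with absolute constants for \emph{all} triples $(D,\epsilon,\delta)$ with $R>1$. The threshold $\epsilon D/18$ is optimal up to a constant factor.
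\end{enumerate}

Section~\ref{sec:pre} recalls the method and the theorem. Section~\ref{sec:main} develops the new argument, and Section~\ref{sec:range} treats extremely small $\delta$. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and conclude. Complete proofs are in the appendix.

\section{Preliminaries}
\label{sec:pre}

\subsection{The Extended RaBitQ}

Let $D\ge2$, and fix a unit data vector $\mathbf{o}$ and a unit query vector $\mathbf{q}$ in $\mathbb{R}^D$. For an integer $B\ge1$, the method uses the grid
\[
\G:=\Big\{\pm\tfrac12,\ \pm\tfrac32,\ \dots,\ \pm\tfrac{2^B-1}{2}\Big\}^D .
\]

In the \textbf{index} phase, it samples a uniformly random orthogonal matrix $P$, so that $\mathbf{o}':=P^{-1}\mathbf{o}$ is uniform on the unit sphere $\mathbb{S}^{D-1}$. It stores the vector $\bar{\mathbf{y}}\in\G$ that maximizes $\langle\mathbf{y},\mathbf{o}'\rangle/\|\mathbf{y}\|$, with ties broken in a fixed order. The quantized vector is $\bar{\mathbf{o}}:=P\bar{\mathbf{y}}/\|\bar{\mathbf{y}}\|$. Let $\theta$ be the angle between $\mathbf{o}$ and $\bar{\mathbf{o}}$. Since $\G=-\G$ and $\G$ spans $\mathbb{R}^D$, we have $0\le\theta<\pi/2$.

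In the \textbf{query} phase, it estimates $\langle\mathbf{o},\mathbf{q}\rangle$ by a ratio, with error
\[
\err:=\frac{\langle\bar{\mathbf{o}},\mathbf{q}\rangle}{\langle\bar{\mathbf{o}},\mathbf{o}\rangle}-\langle\mathbf{o},\mathbf{q}\rangle .
\]

\subsection{The Optimality Theorem}
\label{subsec:old}

We call $B$ \emph{sufficient} if $\PP\{|\err|>\epsilon\}\le\delta$ for all unit vectors $\mathbf{o},\mathbf{q}$. Let $B^*$ be the smallest sufficient $B$. We write $\log$ for the logarithm to base $2$ and set
\[
\ell:=\ln\frac1\delta,\qquad R:=\frac{\ell}{D\epsilon^2}.
\]
In this notation, Theorem~3.2 of~\cite{ext} states that
\begin{equation}
B^*=\Theta(\log(2R))\qquad\text{for }R>1. \label{eq:claim}
\end{equation}
We write $2R$ because $B^*\ge1$ even when $R$ is close to $1$.

The statement leaves implicit how the constants depend on $\delta$. The proof in Appendix~B of~\cite{ext} takes a clipping threshold $L=\Theta(\log(R/\delta))$, obtains $B=\Theta(\log R+\log L)$, and then drops $\log L$. It therefore gives the upper bound $O(\log(2R)+\log(2+\ell))$. This has the order in~\eqref{eq:claim} when $\delta$ is fixed, or more generally when $\ell$ is at most polynomial in $2R$. For the lower bound, that paper refers to~\cite{ak}.

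\section{Simplifying the Analysis}
\label{sec:main}

\subsection{Motivations and Overview}

The error is controlled by two independent random factors: $\tan\theta$, and one coordinate of a random unit vector. Each factor is large only when a suitable function, homogeneous of degree two, is small at a random point of a sphere. One inequality thus handles both. It is proved in Appendix~\ref{app:cone}.

\begin{lemma}
\label{lem:cone}
Let $F:\mathbb{R}^n\to[0,\infty)$ be continuous, with $F(t\mathbf{x})=t^2F(\mathbf{x})$ for all $t>0$. If $\mathbf{u}$ is uniform on $\mathbb{S}^{n-1}$, then for every $a>0$,
\[
\PP\{F(\mathbf{u})\le a\}\le a^{n/2}\int_{\mathbb{R}^n}e^{-\pi F(\mathbf{x})}\,\mathrm{d}\mathbf{x}.
\]
\end{lemma}

This is a Gaussian form of the classical volume ratio argument~\cite{szarek,ball}. We apply it to the angle (Section~\ref{subsec:angle}) and to the coordinate (Section~\ref{subsec:factor}), and then multiply the two bounds (Section~\ref{subsec:summary}).

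\subsection{Bounding the Angle}
\label{subsec:angle}

Let $F_\G(\mathbf{x}):=\max_{\mathbf{y}\in\G}\langle\mathbf{x},\mathbf{y}\rangle^2/\|\mathbf{y}\|^2$. Since $\G=-\G$, we have $F_\G(\mathbf{o}')=\cos^2\theta$. By the Pythagorean theorem, $\|\mathbf{x}\|^2-F_\G(\mathbf{x})$ is the squared distance from $\mathbf{x}$ to the nearest line spanned by a grid vector. Hence
\begin{equation}
\|\mathbf{x}\|^2-F_\G(\mathbf{x})\le\|\mathbf{x}-t\mathbf{y}\|^2
\qquad\text{for all }t>0,\ \mathbf{y}\in\G. \label{eq:dist}
\end{equation}
For a fixed scale $t$, the minimum of the right side over $\G$ is a sum over the coordinates. The resulting integral in Lemma~\ref{lem:cone} factorizes, which gives the following bound (Appendix~\ref{app:angle}).

\begin{lemma}
\label{lem:angle}
For every $a>0$, we have $\PP\{\cos^2\theta\le a\}\le a^{D/2}\exp(8DB4^{-B})$.
\end{lemma}

\subsection{Factorizing the Error}
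\label{subsec:factor}

The code depends on $P$ only through $\mathbf{o}'$. Thus, after the code is chosen, the rotation about $\mathbf{o}'$ is still uniformly random. This observation and the identity below are due to Gao and Long~\cite{rabitq}. We include a proof in Appendix~\ref{app:factor}.

\begin{lemma}
\label{lem:factor}
We have $\err=\sqrt{1-\langle\mathbf{o},\mathbf{q}\rangle^2}\cdot\tan\theta\cdot X$, where $X$ is independent of $\mathbf{o}'$ and is distributed as one coordinate of a uniform vector on $\mathbb{S}^{D-2}$. Moreover, $\PP\{X^2\ge b\}\le\sqrt2\,e^{-Db/8}$ for every $b>0$.
\end{lemma}

\subsection{Summary and the Main Theorem}
\label{subsec:summary}

Let $\delta\le1/2$. Take $a=\exp(-16B4^{-B}-6\ell/D)$ in Lemma~\ref{lem:angle} and $b=24\ell/D$ in Lemma~\ref{lem:factor}. The two bad events have total probability at most $(1+\sqrt2)\delta^3\le\delta$. Outside them, $X^2\le b$ and $\tan^2\theta\le1/a-1$. Therefore, with probability at least $1-\delta$,
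\begin{equation}
\err^2\le\frac{24\ell}{D}\left[\exp\Big(16B4^{-B}+\frac{6\ell}{D}\Big)-1\right]. \label{eq:master}
\end{equation}

Solving~\eqref{eq:master} for $B$ gives the first upper bound below. The second comes from plain rounding, and the lower bound comes from counting spherical caps. The details are in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $D\ge2$, $\epsilon>0$, $0<\delta\le1/2$ and $R>1$. Then
\[
\frac{D-1}{2D}\log\min\{R,\epsilon^{-2}\}-7\ \le\ B^*\ \le\
\begin{cases}
\frac12\log R+\frac12\log\log(2R)+8&\text{if }\ell\le\epsilon D/18,\\[3pt]
\frac32\log R+\frac12\log\ell+10&\text{otherwise.}
\end{cases}
\]
Consequently, $B^*=\Theta(\log(2R))$ holds in each of the following settings:
\begin{enumerate}
\item[(a)] for each fixed $\delta$, with constants independent of $D$ and $\epsilon$;
\item[(b)] for $\ell\le KD^{1-\gamma}$, where $K\ge1$ and $0<\gamma\le1$, with constants depending only on $K$ and $\gamma$;
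\item[(c)] for $\ell\le\epsilon D/18$, with absolute constants.
\end{enumerate}
\end{theorem}

The upper bound is always $O(\log(2R)+\log(2+\ell))$, so it contains the bound of Section~\ref{subsec:old}. The convention $\delta\le1/2$ only serves to fix the numerical constants. Part~(a) holds for every $\delta\in(0,1)$, as noted at the end of Appendix~\ref{app:main}.

\begin{remark}[The Leading Term]
In setting (c), we have $R\le\epsilon^{-2}$ and $D\ge324R\ell\ge R$. The lower bound is then at least $\frac12\log R-8$, and so $B^*=(\frac12+o(1))\log R$ as $R\to\infty$.
\end{remark}

\noindent\textbf{Comparison with the Proof in~\cite{ext}.}
That proof imports the error bound of~\cite{rabitq} and a tail bound for coordinates on the sphere. It then proves a variational formula for $\sin\theta$, separates the clipping error by the triangle inequality, integrates its tail, and applies Markov's inequality. Finally, it has to keep the denominator $\cos\theta$ away from zero and tune the threshold to $(D,\epsilon,\delta)$. We keep its idea of comparing $\bar{\mathbf{y}}$ with rounding at one fixed scale, which is~\eqref{eq:dist}. The remaining analysis of the angle becomes a single integral in one variable. Our scale depends on $B$ alone, and Lemma~\ref{lem:angle} bounds the denominator directly. Both imported tail bounds are replaced by Lemma~\ref{lem:factor}.

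\section{Delimiting the Range of the Theorem}
\label{sec:range}

We next show that neither half of~\eqref{eq:claim} holds with absolute constants for all $\delta$.

For the lower half, note that every number in $[-1,1]$ is within $2^{-B}$ of a coordinate value of the grid $2^{1-B}\G$. By~\eqref{eq:dist}, $\sin^2\theta\le D4^{-B}$ for every $P$. Since $|\err|\le\tan\theta$ by Lemma~\ref{lem:factor},
\begin{equation}
4^B\ge D(1+\epsilon^{-2})\quad\Longrightarrow\quad|\err|\le\epsilon\ \text{ always}. \label{eq:worst}
\end{equation}
Thus, if $\delta\to0$ with $D$ and $\epsilon$ fixed, then $B^*$ stays bounded while $R\to\infty$.

For the upper half, the obstacle is that all coordinates of a normalized grid vector are small. With probability $e^{-O(\epsilon D)}$, the vector $\mathbf{o}'$ has one large coordinate that no code can match. Appendix~\ref{app:range} turns this into the following result.

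\begin{proposition}
\label{prop:range}
If $\epsilon\le1/32$ and $\ell\ge33\epsilon D$, then $B^*>\frac12\log(\epsilon D)$. In this range, $B^*=\Theta(\log(D/\epsilon))$ with absolute constants.
\end{proposition}

For example, fix any $\epsilon\le1/33$ and let $\delta=e^{-D}$. Then $R=\epsilon^{-2}$ is constant, but $B^*\to\infty$ as $D\to\infty$. This example also satisfies $\ell\le D\le\ell/\epsilon^2$, the range in which the trade-off is restated in~\cite{revisit}. It concerns exponentially small failure probabilities and does not affect the experiments of~\cite{ext}.

\section{Related Work}
\label{sec:related}

\noindent\textbf{RaBitQ.}
The one-bit method and the factorization of its error come from~\cite{rabitq}. The grid codebook and the theorem studied here come from~\cite{ext}, which is the closest earlier work and contains the only earlier proof that we know. Tepper, Teofili and Veasey~\cite{tepper} study the distortion of the same codebook, including its limit as $D\to\infty$ and a non-asymptotic bound. Optimality among \emph{all} sketches is the subject of~\cite{ak}. We neither use nor reprove that result. Our lower bound concerns the method itself and is the classical sphere-covering argument.

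\smallskip\noindent\textbf{Other Rotation-Based Quantizers.}
EDEN~\cite{eden} and TurboQuant~\cite{turbo} also quantize coordinates after a random rotation. Ann, Lee and Oh~\cite{block} obtain the rate~\eqref{eq:claim} for these two methods when $\ell=O(\epsilon D)$, so this condition has appeared before. They describe their guarantee as weaker than that of RaBitQ. Proposition~\ref{prop:range} shows that RaBitQ needs such a condition as well. Sharma~\cite{sharma} bounds the reconstruction error of TurboQuant with high probability by L\'evy--Milman concentration. That approach requires the concentration theorem together with a separate estimate of the mean, and Lemma~\ref{lem:angle} needs neither.

\smallskip\noindent\textbf{Volume Ratios.}
When $F$ is a squared norm, $\int e^{-\pi F}$ is the volume of its unit ball divided by that of the Euclidean unit ball. Using this ratio to show that a norm is rarely small on the sphere is a step in Szarek's proof of Kashin's theorem~\cite{szarek}; see Lecture~4 of~\cite{ball}. For $B=1$, we have $F_\G(\mathbf{x})=\|\mathbf{x}\|_1^2/D$, which is the case treated there. Our addition is the observation that for the $B$-bit grid, the ratio is at most $\exp(8DB4^{-B})$, and that this yields the theorem.

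\section{Conclusion}
\label{sec:conclusion}

We have derived the space--error trade-off of the extended RaBitQ from one inequality and one integral in a single variable. We close with two comments. (1) The lower bound in Theorem~\ref{thm:main} uses the grid only through its size, so it applies to the same estimator with any symmetric spanning codebook of $2^{BD}$ vectors. (2) We locate the failure of the uniform statement only up to a constant factor, between $\ell=\epsilon D/18$ and $\ell=33\epsilon D$. The two bounds of Theorem~\ref{thm:main} remain valid in between, but there they need not match.

\begin{thebibliography}{99}

\bibitem{ak} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017. arXiv:1610.00239.

\bibitem{block} H.~Ann, J.~Lee and M.~Oh. Block-sphere vector quantization. arXiv:2605.19972, 2026.

\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, 1997.

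\bibitem{revisit} J.~Gao, Y.~Gou, Y.~Xu, J.~Shi, Y.~Yang, S.~Li, R.~C.-W. Wong and C.~Long. Revisiting RaBitQ and TurboQuant: A symmetric comparison of methods, theory, and experiments. arXiv:2604.19528, 2026.

\bibitem{ext} J.~Gao, Y.~Gou, Y.~Xu, Y.~Yang, C.~Long and R.~C.-W. Wong. Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search. arXiv:2409.09913, version of September 2024.

\bibitem{rabitq} J.~Gao and C.~Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. \emph{Proc. ACM Manag. Data} 2(3), 2024.

\bibitem{sharma} T.~Sharma. IVF-TQ: Calibration-free streaming vector search via a codebook-free residual layer. arXiv:2605.17415, 2026.

\bibitem{szarek} S.~J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. \emph{Bull. Acad. Polon. Sci.} 26:691--694, 1978.

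\bibitem{tepper} M.~Tepper, T.~Teofili and T.~Veasey. Configuring project-then-quantize embedding compression: An exact distortion-rate law and recall prediction. arXiv:2612.17664, 2026.

\bibitem{eden} S.~Vargaftik, R.~Ben Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak and M.~Mitzenmacher. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. In \emph{ICML}, 2022.

\bibitem{turbo} A.~Zandieh, M.~Daliri, M.~Hadian and V.~Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. In \emph{ICLR}, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{The Proof of Lemma~\ref{lem:cone}}
\label{app:cone}

\begin{proof}
A random vector with density $a^{n/2}e^{-\pi a\|\mathbf{x}\|^2}$ has a uniform direction. Hence
\[
\PP\{F(\mathbf{u})\le a\}
=\int_{F(\mathbf{x})\le a\|\mathbf{x}\|^2}a^{n/2}e^{-\pi a\|\mathbf{x}\|^2}\,\mathrm{d}\mathbf{x}
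\le a^{n/2}\int_{\mathbb{R}^n}e^{-\pi F(\mathbf{x})}\,\mathrm{d}\mathbf{x}.\qedhere
\]
\end{proof}

\section{The Proof of Lemma~\ref{lem:angle}}
\label{app:angle}

\begin{proof}
Let $L:=\sqrt{B/2}$ and $h:=L/(2^B-1)$. The coordinates of the grid $2h\G$ take the values $\pm h,\pm3h,\dots,\pm L$. Let $r(t)$ be the distance from $t$ to the nearest of these values. Then $r(t)\le h$ for $|t|\le L$, and $r(t)=|t|-L$ otherwise.

Rounding each coordinate in~\eqref{eq:dist} gives $F_\G(\mathbf{x})\ge\sum_i\big(\mathbf{x}[i]^2-r(\mathbf{x}[i])^2\big)$. Therefore $\int e^{-\pi F_\G}\le I^D$, where
\begin{align}
I:=\int_{\mathbb{R}}e^{-\pi(t^2-r(t)^2)}\,\mathrm{d}t
&\le e^{\pi h^2}+2\int_L^\infty e^{-\pi(2Lt-L^2)}\,\mathrm{d}t
=e^{\pi h^2}+\frac{e^{-\pi L^2}}{\pi L} \label{eq:split}\\
&\le e^{7B4^{-B}}+4^{-B}\le e^{8B4^{-B}}. \label{eq:numbers}
\end{align}
Here~\eqref{eq:split} splits the integral at $|t|=L$. In~\eqref{eq:numbers}, the first step uses $h^2\le2B4^{-B}$, $e^{\pi/2}>4$ and $\pi L>1$. The second uses $e^x+y\le e^{x+y}$ for $x,y\ge0$. Now apply Lemma~\ref{lem:cone} to $F_\G$ and $\mathbf{u}=\mathbf{o}'$.
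\end{proof}

\section{The Proof of Lemma~\ref{lem:factor}}
\label{app:factor}

\begin{proof}
Let $\sigma:=\sqrt{1-\langle\mathbf{o},\mathbf{q}\rangle^2}$, and write
\[
\mathbf{q}=\langle\mathbf{o},\mathbf{q}\rangle\,\mathbf{o}+\sigma\mathbf{p},
\qquad
\bar{\mathbf{y}}/\|\bar{\mathbf{y}}\|=\cos\theta\cdot\mathbf{o}'+\sin\theta\cdot\mathbf{w}.
\]
Here $\mathbf{p}\perp\mathbf{o}$ is a fixed unit vector, and $\mathbf{w}\perp\mathbf{o}'$ is a unit vector chosen as a function of $\mathbf{o}'$. With $X:=\langle\mathbf{w},P^{-1}\mathbf{p}\rangle$, we get
\[
\langle\bar{\mathbf{o}},\mathbf{q}\rangle=\langle\mathbf{o},\mathbf{q}\rangle\cos\theta+\sigma X\sin\theta .
\]
Dividing by $\langle\bar{\mathbf{o}},\mathbf{o}\rangle=\cos\theta$ gives the identity.

The vectors $\mathbf{o}'$ and $P^{-1}\mathbf{p}$ form a uniformly random orthonormal pair. Given $\mathbf{o}'$, the second vector is thus uniform on the unit sphere of the hyperplane orthogonal to $\mathbf{o}'$. So the conditional law of $X$ is the stated one for every $\mathbf{o}'$, which also proves independence.

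For the tail, apply Lemma~\ref{lem:cone} with $n=D-1\ge D/2$ and $F(\mathbf{x})=\|\mathbf{x}\|^2-\mathbf{x}[1]^2/2$. Since $\int e^{-\pi F}=\sqrt2$,
\[
\PP\{X^2\ge b\}\le\PP\{1-X^2/2\le e^{-b/2}\}\le\sqrt2\,e^{-nb/4}\le\sqrt2\,e^{-Db/8}.\qedhere
\]
\end{proof}

\section{The Proof of Theorem~\ref{thm:main}}
\label{app:main}

Note that $\ell/D=R\epsilon^2$, so the condition $\ell\le\epsilon D/18$ is equivalent to $R\epsilon\le1/18$.

\begin{proof}[Proof of the upper bound]
Suppose first that $R\epsilon\le1/18$. Let $m:=\log(2R)$ and $B:=\lceil\frac12\log(Rm)\rceil+7$. Then $4^B\ge4^7Rm$ and $B\le m+8\le9m$. The exponent in~\eqref{eq:master} therefore satisfies
\[
16B4^{-B}+6R\epsilon^2\le\frac{144}{4^7R}+\frac{1}{54R}\le\frac1{25R}.
\]
Since $e^x-1\le x/(1-x)$ for $0\le x<1$, the right side of~\eqref{eq:master} is at most $24R\epsilon^2/(25R-1)\le\epsilon^2$. Hence $B$ is sufficient.

Suppose next that $R\epsilon>1/18$. Then
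\begin{equation}
\epsilon^{-2}<324R^2\qquad\text{and}\qquad D=\frac{\ell}{R\epsilon^2}<324R\ell. \label{eq:smallD}
\end{equation}
Thus $D(1+\epsilon^{-2})<324\cdot325\,R^3\ell<4^9R^3\ell$. By~\eqref{eq:worst}, $B=\lceil\frac12\log(R^3\ell)\rceil+9$ is sufficient.
\end{proof}

The lower bound needs one more estimate, which says that a coordinate is sometimes large.

\begin{lemma}
\label{lem:anti}
Let $\mathbf{u}$ be uniform on $\mathbb{S}^{n-1}$, where $1\le n\le D$. For $0<c<1$ and $0<a\le1/2$,
\[
\PP\{|\mathbf{u}[1]|\ge c\sqrt a\}\ge(1-c)\,e^{-aD}.
\]
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, let $(\rho,\phi)$ be the polar coordinates of $(\mathbf{u}[1],\mathbf{u}[2])$. The angle $\phi$ is uniform and independent of $\rho$, and $\PP\{|\cos\phi|\ge c\}=1-\frac2\pi\arcsin c\ge1-c$.

If $n=2$, then $\rho=1$. If $n\ge3$, writing $\mathbf{u}$ as a normalized Gaussian vector shows that $\rho^2$ has the $\mathrm{Beta}(1,\frac{n-2}2)$ law. Hence $\PP\{\rho^2\ge a\}=(1-a)^{(n-2)/2}\ge e^{-aD}$, because $1-a\ge e^{-2a}$. Multiplying the two probabilities proves the lemma.
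\end{proof}

\begin{proof}[Proof of the lower bound]
Let $s>0$. If $\mathbf{o}'$ is within distance $s$ of the first coordinate axis, then $F(\mathbf{o}')\le2s^2$ for $F(\mathbf{x}):=s^2\mathbf{x}[1]^2+\sum_{i\ge2}\mathbf{x}[i]^2$. Since $\int e^{-\pi F}=1/s$, Lemma~\ref{lem:cone} bounds the probability of this event by $2^{D/2}s^{D-1}$. By rotation invariance, the same bound holds for every line through the origin. A union bound over $\G$ gives
\[
\PP\{\sin\theta\le s\}\le2^{(B+1/2)D}s^{D-1}\le\tfrac18
\qquad\text{for }s:=\tfrac18\cdot2^{-(B+1/2)D/(D-1)}.
\]

Take $\mathbf{q}\perp\mathbf{o}$, and let $a:=\frac12\min\{\ell/D,1\}=\frac12\epsilon^2\min\{R,\epsilon^{-2}\}$. By Lemma~\ref{lem:factor} and by Lemma~\ref{lem:anti} with $c=1/8$,
\[
\PP\{|\err|>s\sqrt a/8\}\ge\PP\{\sin\theta>s\}\cdot\PP\{|X|\ge\sqrt a/8\}\ge(7/8)^2\sqrt\delta>\delta .
\]
So every sufficient $B$ satisfies $s\sqrt a/8<\epsilon$, that is,
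\[
2^{(B+1/2)D/(D-1)}>2^{-13/2}\sqrt{\min\{R,\epsilon^{-2}\}} .
\]
Taking logarithms gives the stated bound.
\end{proof}

\begin{proof}[Proof of (a), (b) and (c)]
In (c), we have $\epsilon^{-2}\ge324R^2\ge R$. The lower bound is then at least $\frac14\log R-7$, which gives $B^*=\Omega(\log(2R))$ because $B^*\ge1$. The first upper bound is $O(\log(2R))$.

In (b), we have $\epsilon^{-2}=RD/\ell\ge R/K$, so $B^*\ge\frac14\log R-\frac12\log K-7$. For the upper bound, only the case $R\epsilon>1/18$ needs attention. There~\eqref{eq:smallD} gives $D^\gamma<324KR$, and hence $\log\ell\le\log(KD)=O(\log(2R))$.

Part (a) is the case $\gamma=1$, $K=\max\{1,\ell\}$ of (b).
\end{proof}

Finally, part (a) extends to a fixed $\delta\in(1/2,1)$. The upper bound follows from the case $\delta=1/2$, which increases $R$ by a constant factor. In the proof of the lower bound, replace each factor $1/8$ by a constant $c\in(0,1)$ with $(1-c)^2>\sqrt\delta$.

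\section{The Proof of Proposition~\ref{prop:range}}
\label{app:range}

\begin{proof}
Suppose that $4^B\le\epsilon D$, and take $\mathbf{q}\perp\mathbf{o}$. Every $\mathbf{y}\in\G$ has $|\mathbf{y}[1]|\le2^{B-1}$ and $\|\mathbf{y}\|\ge\sqrt D/2$, so $|\mathbf{y}[1]|/\|\mathbf{y}\|\le\sqrt\epsilon$. The vector $\mathbf{o}'$ is at distance $\sin\theta$ from $\cos\theta\cdot\bar{\mathbf{y}}/\|\bar{\mathbf{y}}\|$. Comparing first coordinates gives
\[
\tan\theta\ge\sin\theta\ge|\mathbf{o}'[1]|-\sqrt\epsilon .
\]
By Lemma~\ref{lem:factor}, the events $|\mathbf{o}'[1]|\ge2\sqrt\epsilon$ and $|X|\ge2\sqrt\epsilon$ are independent, and together they imply $|\err|\ge2\epsilon$. Applying Lemma~\ref{lem:anti} to each, with $c=1/2$ and $a=16\epsilon$, we obtain
\[
\PP\{|\err|>\epsilon\}\ge\tfrac14e^{-32\epsilon D}>e^{-33\epsilon D}\ge\delta,
\]
where the strict inequality uses $\epsilon D\ge4^B\ge4$. Hence $B$ is not sufficient, which proves $B^*>\frac12\log(\epsilon D)$.

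In this range $R\ge33/\epsilon$ and $\epsilon^{-2}\ge1/\epsilon$. Under our convention $\delta\le1/2$, Theorem~\ref{thm:main} thus gives $B^*\ge\frac14\log(1/\epsilon)-7$. Therefore
\[
\log(D/\epsilon)=\log(\epsilon D)+2\log(1/\epsilon)\le10B^*+56\le66B^* .
\]
The bound $B^*=O(\log(D/\epsilon))$ follows from~\eqref{eq:worst}.
\end{proof}

\end{document}
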